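# Multichannel Linear Processes with Discrete-Continuous Excitation: Compressibility Reduces to Bandwidth and ARMA Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar ARMA process is exactly as compressible as its excitation. This fails when several excitations are mixed into fewer channels, or when a filtered signal is downsampled, because different inputs can cancel. This paper determines the information dimension rate (IDR) of every linear process or random field with a square-summable matrix impulse response and a finite-variance discrete-continuous excitation. The IDR is a minimum, over subspaces defined by rational functions, of a bandwidth term plus the IDR of a finite-order moving average. Consequently, sparse sources of total density below one can be separated exactly from a single causal mixture whenever the filters satisfy no ARMA relation. A fractionally integrated ARMA process with excitation density $\alpha$ can be downsampled without loss by every factor below $1/\alpha$, whereas an ARMA process loses dimension under every downsampling. We also find the block information dimension (BID) and the $\epsilon$-achievable compression rates. Among scalar filters, the equality of BID and IDR turns out to characterize the rational ones.

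**Index Terms.** ARMA processes, discrete-continuous random variables, Rényi information dimension, source separation, decimation.

Many signals are superpositions of responses to sparse events. They are modelled as

$$X_t=\sum_s h_{t-s}\,\xi_s, \tag{1}$$

where the i.i.d. vectors $\xi_s\in\mathbb R^k$ collect $k$ sources and $X_t\in\mathbb R^m$ collects $m$ sensors. The model includes sub-Nyquist sampling: keeping every $M$-th output of a scalar filter gives (1) with $k=M$ and $m=1$.

Charusaie, Amini and Rini [1] proved that for $k=m=1$ and a rational filter, the standard compressibility measures of $X$ equal the information dimension of the excitation. When $k>m$, the filter has a kernel, and the answer depends on how this fixed kernel meets the random set of active coordinates. A generic subspace would meet it as little as dimension counting allows. The kernel of a time-invariant filter need not be generic.

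We show that every departure from generic behavior is accounted for by one rational subspace. The filter is deterministic, and no smoothness, causality or decay beyond square summability is assumed.

### Relevant Literature

Information dimension is due to Rényi [4], and its role in analog compression to Wu and Verdú [5]. The BID was introduced in [6] and the IDR in [3]. Geiger and Koch [3] showed that the IDR equals the rate-distortion dimension. For Gaussian processes they identified it with the average rank of the spectral density, and they showed that it can be smaller than the BID. Finite-dimensional linear images of discrete-continuous vectors and scalar moving averages are treated in [2]. Random submatrices of scalar Toeplitz matrices are studied in [7].

Wu and Verdú [8] asked for deterministic sensing matrices that attain the optimal thresholds. The information dimension is attained by spatially coupled random matrices [9], and it is preserved by partial Hadamard matrices adapted to the source [10]. Filtering followed by decimation was proposed, with random filters, in [11]. Numerical evidence that structured sampling can reach the information dimension appears in [12].

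Our proofs borrow several ideas. Lyons [13] studies invariant subspaces against random coordinate subspaces. Extrinsic information, and the comparison of two looks at one symbol, come from the analysis of Reed–Muller codes [14], [15]. The principle that a dimension drop forces either saturation or algebraic structure comes from fractal geometry [16], [17]. No theorem of [13]–[17] is used.

### Contributions

Theorem 1 gives the IDR of (1) for every filter. It joins the Gaussian formula of [3] and the ARMA formula of [1] for the excitations considered here. Theorem 2 turns it into the threshold for exact recovery of sparse sources with unknown supports. Theorem 3 gives the BID and the $\epsilon$-achievable rates, and yields a converse to [1]. All three theorems hold for random fields on $\mathbb Z^\nu$.

### Notations

- *Sequences:* Indices run over $\mathbb Z^\nu$, and $\mathbb 1_n$ is the restriction to the box $\Box_n=\{0,\dots,n-1\}^\nu$. We identify $f\in\ell^2$ with $f(z)=\sum_t f_tz^t$ on the torus $\mathbb T^\nu$, which has total measure one. Polynomials may contain negative powers.
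- *Subspaces:* A closed subspace and its orthogonal projection share a symbol. A bar denotes closure.
- *Random variables:* Shannon entropy is $\operatorname{Ent}$, and $[Y]_q=\lfloor qY\rfloor/q$ componentwise.

## I. Cancellations in Mixtures of Linear Processes

Consider two independent Bernoulli–Gaussian sources on $\mathbb Z$, active with probabilities $\alpha_1,\alpha_2>0$.

**Finite cancellation.** Let $X=\xi^{(1)}+(1-z/3)^{-1}\xi^{(2)}$. With probability $\alpha_1\alpha_2^2$, the samples $\xi^{(1)}_0,\xi^{(2)}_0,\xi^{(2)}_1$ are all active. Adding a multiple of $(-1,1,-1/3)$ to them leaves $X$ unchanged. Dimension is therefore lost however sparse the sources are.

**Infinite cancellation.** Let $X=\xi^{(1)}+(1-z)^{-1/4}\xi^{(2)}$. No finite pattern cancels. Infinite patterns must cancel once $\alpha_1+\alpha_2>1$, and the question is whether they appear earlier. Ranks of finite Toeplitz sections do not decide this: the sections of a narrow band-pass projection are all nonsingular. We show that no cancellation occurs for $\alpha_1+\alpha_2\le1$.

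**Intermediate case.** Observe $\xi^{(1)}+\xi^{(2)}$ together with a frequency band of $\xi^{(1)}$ of measure $b$. Theorem 1 gives the IDR $\alpha_1+\alpha_2-\max\{\alpha_1\alpha_2-b,0\}$. When $0<b<\alpha_1\alpha_2$, both a finite pattern and a bandwidth enter the answer.

## II. Preliminaries

### A. Excitations and Linear Processes

**Definition 1** ([2]). A random vector is *affinely singular* if its law is a countable mixture of laws, each absolutely continuous on an affine subspace. Point masses are allowed.

If such a vector $Y$ has finite variance, then

$$d(Y):=\lim_{q\to\infty}\frac{\operatorname{Ent}([Y]_q)}{\log q}=\text{the mean dimension of its affine component}. \tag{2}$$

See [2], [4]. The lower bound follows by conditioning on the component. For the upper bound, one keeps finitely many components and bounds the rest by the ambient dimension.

**Definition 2.** An *excitation* is an i.i.d. field of centered, finite-variance, affinely singular vectors $\xi_t\in\mathbb R^k$ whose components have finitely many direction spaces. We write $L_t$ for the direction space of the component from which $\xi_t$ is drawn.

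The main example has independent discrete-continuous coordinates with continuity chances $\alpha_1,\dots,\alpha_k$. Then $L_t$ is spanned by the coordinates drawn from their continuous parts, and $d(\xi_0)=\sum\alpha_i$. We call this excitation *sparse* if each discrete part is the point mass at zero.

Throughout, $X=H\xi$ is given by (1), where $h_t\in\mathbb R^{m\times k}$, $\sum\|h_t\|^2<\infty$ and $H(z)=\sum h_tz^t$.

### B. Rational Subspaces

**Definition 3.** A *rational subspace* is a linear subspace $Q$ of $\mathbb R(z)^k$ over the field $\mathbb R(z)$ of rational functions.

Every such $Q$ is the kernel of a polynomial matrix $B_Q$. For almost every $z$, the space $Q(z)=\ker B_Q(z)\subset\mathbb C^k$ has dimension $\dim Q$. The process $B_Q\xi$ is a moving average of finite order.

### C. Compressibility Measures

For a stationary field $Y$, let $\operatorname{Ent}_q(Y)=\lim_n n^{-\nu}\operatorname{Ent}([\mathbb 1_nY]_q)$. Its IDR and BID are

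$$d_I(Y)=\lim_{q\to\infty}\frac{\operatorname{Ent}_q(Y)}{\log q},\qquad d_B(Y)=\lim_{n\to\infty}\frac{d(\mathbb 1_nY)}{n^\nu}.$$

A rate $R$ is *$\epsilon$-achievable* [5] if, for all large $n$, $\mathbb 1_nY$ can be encoded into $\lfloor Rn^\nu\rfloor$ real numbers and decoded, by Borel maps, with error probability at most $\epsilon$. The infimum of such rates is $R^*(\epsilon)$ when the encoder must be linear, and $R(\epsilon)$ when the decoder must be Lipschitz. The Lipschitz constant may depend on $n$.

### D. Dimension of Stationary Subspaces

Fix a measure-preserving action $\sigma$ of $\mathbb Z^\nu$ on the probability space. A random block matrix $T=(T_{ts})$ is *stationary* if $T_{t+u,s+u}=T_{ts}\circ\sigma^u$. It is *bounded* if $\|T\|$, the essential supremum of its operator norm, is finite. Put

$$\tau(T)=\mathbb E\operatorname{tr}T_{00},\qquad \|T\|_2^2=\mathbb E\sum_t\|T_{t0}\|_F^2=\mathbb E\sum_s\|T_{0s}\|_F^2 .$$

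Both $\|KT\|_2$ and $\|TK\|_2$ are at most $\|K\|\,\|T\|_2$.

A random closed subspace $U$ with stationary projection has *von Neumann dimension* $\operatorname{Dim}U=\tau(U)$. We use the following standard facts (see, e.g., [18]). They follow from polar decomposition and $\tau(T^*T)=\tau(TT^*)$.

- **(D1)** If $U\subset U'$, then $\operatorname{Dim}U\le\operatorname{Dim}U'$, with equality only if $U=U'$ almost surely.
- **(D2)** For bounded stationary $T$, $\operatorname{Dim}\overline{TU}=\operatorname{Dim}U-\operatorname{Dim}(U\cap\ker T)$.
- **(D3)** $\operatorname{Dim}\overline{U+U'}+\operatorname{Dim}(U\cap U')=\operatorname{Dim}U+\operatorname{Dim}U'$.
- **(D4)** If $U\subset U'$, then $\operatorname{Dim}(U'\cap U'')-\operatorname{Dim}(U\cap U'')\le\operatorname{Dim}U'-\operatorname{Dim}U$.

A deterministic shift-invariant closed subspace has the form $W=\{f:f(z)\in W(z)\text{ a.e.}\}$ [19], and $\operatorname{Dim}W=\int\dim W(z)\,dz$.

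Inside $\ell^2(\mathbb Z^\nu;\mathbb C^k)$, let $V$ and $V_Q$ be the invariant subspaces with fibers $\ker H(z)$ and $Q(z)$. Let $L=\bigoplus_tL_t$, complexified. Then $\operatorname{Dim}L=d(\xi_0)$.

## III. Main Results

The results can be summarized as follows.

- The IDR is a bandwidth along one rational subspace, plus the dimension of the excitation modulo that subspace.
- Without ARMA relations, a time-invariant filter preserves as much dimension as any linear system with the same number of outputs.
- The block measures can use only the ARMA relations of the output.

### A. The IDR of a Linear Process

For a rational subspace $Q$, define

$$\beta(Q)=\int_{\mathbb T^\nu}\dim\big(H(z)Q(z)\big)\,dz,\qquad \gamma(Q)=\lim_{n\to\infty}n^{-\nu}\,\mathbb E\operatorname{rank}(\mathbb 1_nB_QL).$$

The first quantity does not involve the excitation, and the second does not involve the filter. By Lemmas 2 and 3 in Appendix A, the limit exists and

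$$\gamma(Q)=d_I(B_Q\xi)=d(\xi_0)-\operatorname{Dim}(V_Q\cap L). \tag{3}$$

**Theorem 1.** For every excitation and every square-summable filter, $d_I(X)$ exists and

$$d_I(X)=d(\xi_0)-\operatorname{Dim}(V\cap L)=\min_{Q\ \mathrm{rational}}\big\{\beta(Q)+\gamma(Q)\big\}. \tag{4}$$

The minimum is attained.

The proof is in Appendix C, and its plan is as follows. We enlarge $V$ to the largest deterministic subspace $W$ contained almost surely in $\overline{V+L}$. The zero-one law shows that $W\cap L$ keeps its proportional share of dimension when restricted to a sparse random union of long blocks. A separate argument, uniform in the block length, shows that on such a union almost all of $W$ comes from finitely supported vectors. These vectors span the minimizer.

The choice $Q=0$ gives $d(\xi_0)$, the value in [1]. The choice $Q=\mathbb R(z)^k$ gives the average rank of $H$, the value in [3]. For $k=1$ there are no other choices.

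In the third example of Section I, the line spanned by $(1,-1)$ gives $b+\alpha_1+\alpha_2-\alpha_1\alpha_2$. The whole space gives $1+b$, which is no smaller. Every other line has $\beta=1$, and so gives at least $\alpha_1+\alpha_2$ by (3). This proves the value stated there.

**Corollary 1.** If $\beta(Q)=\min\{m,\dim Q\}$ for all $Q$, then $d_I(X)=\min\{m,d(\xi_0)\}$ for every excitation.

*Proof.* By (3), $\gamma(Q)\ge\max\{0,d(\xi_0)-\dim Q\}$, which gives the lower bound. The two trivial subspaces give the upper bound. ∎

An explicit example for any $m,k$ and $\nu=1$ is $H_{ij}(z)=e^{c_{ij}z}$, with the $c_{ij}$ distinct powers of two. Multiply $H$ by a polynomial basis of $Q$. By the Cauchy–Binet formula, each maximal minor of the product is a nontrivial polynomial combination of distinct exponentials. It is therefore nonzero almost everywhere.

### B. Exact Separation and Decimation

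For a sparse excitation, (4) depends only on $H$ and $\alpha=(\alpha_1,\dots,\alpha_k)$. Let $\mathcal A$ be the set of $\alpha\in[0,1]^k$ for which the minimum in (4) equals $\sum\alpha_i$.

**Theorem 2.** Let the excitation be sparse.

1. If some $\alpha'\in\mathcal A$ satisfies $\alpha_i<\alpha_i'$ for all $i$, then $\xi$ is almost surely a measurable function of $X$.
2. If $\alpha\notin\mathcal A$ and the continuous parts are Gaussian, then $\xi$ is not a function of $X$, even when the supports are revealed.

*Proof.* See Appendix D. ∎

In the first case, $\xi_0$ is a mean-square limit of bounded Lipschitz functions of finitely many samples of $X$. Any prescribed positive mean-square error is therefore achieved by a sliding-window decoder that tolerates a positive noise level.

**Corollary 2.** Let $\nu=1$ and $X=\sum_{i=1}^kH_i\xi^{(i)}$, with causal scalar filters and independent discrete-continuous sources with $\alpha_i>0$.

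1. If $H_1,\dots,H_k$ are linearly independent over $\mathbb R(z)$, then $d_I(X)=\min\{1,\sum\alpha_i\}$. Sparse sources are determined by $X$ whenever $\sum\alpha_i<1$.
2. Otherwise $d_I(X)<\sum\alpha_i$, and Bernoulli–Gaussian sources are never determined by $X$.

*Proof.* A nonzero function in the Hardy space is nonzero almost everywhere on the circle. Under independence, this gives $\beta(Q)=1$ for all $Q\neq0$, so Corollary 1 applies. Otherwise $V$ contains a nonzero finitely supported vector. It lies in $L$ with positive probability, so $\operatorname{Dim}(V\cap L)>0$ by (D1). Theorem 2 gives the recovery statements. ∎

**Corollary 3.** Let $\nu=1$, let $\zeta$ be a scalar excitation with continuity chance $\alpha>0$, and let $Y=\Psi\zeta$ with

$$\Psi(z)=(1-z)^{-\theta}\Psi_0(z),\qquad |\theta|<\tfrac12 .$$

Here $\Psi_0\ne0$ is rational with no pole in the closed unit disc. Let $M\ge2$.

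1. If $\theta\ne0$, then $d_I(\{Y_{Mt}\})=\min\{1,M\alpha\}$, and a sparse $\zeta$ is determined by $\{Y_{Mt}\}$ whenever $M\alpha<1$.
2. If $\theta=0$, then $d_I(\{Y_{Mt}\})<M\alpha$.

*Proof.* Write $\Psi(z)=\sum_{j=0}^{M-1}z^jH_j(z^M)$ and $\xi^{(j)}_t=\zeta_{Mt-j}$. Then $\{Y_{Mt}\}=\sum_jH_j\xi^{(j)}$. If $\theta=0$, the $H_j$ are rational and hence dependent.

Let $\theta\neq0$ and $\omega=e^{2\pi i/M}$. By discrete Fourier inversion, a nontrivial relation among the $H_j$ gives a nontrivial relation $\sum_lc_l(z)(1-\omega^lz)^{-\theta}=0$ with rational $c_l$. Analytic continuation around $\omega^{-l}$ multiplies the $l$-th term by $e^{-2\pi i\theta}\ne1$ and fixes the others. Hence every $c_l$ vanishes, a contradiction. Corollary 2 gives both claims. ∎

### C. BID and $\epsilon$-Achievable Rates

An *output relation* is a polynomial row vector $u$ such that $uH$ is polynomial. It expresses the ARMA equation $uX=(uH)\xi$. Let $U$ be an $s\times m$ matrix whose rows form a maximal $\mathbb R(z)$-independent family of output relations.

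**Theorem 3.** Suppose that the possible values of $L_0$ together span $\mathbb R^k$. Then, for every $\epsilon\in(0,1)$,

$$d_B(X)=R^*(\epsilon)=R(\epsilon)=m-s+d_I(UH\xi),$$

where the last term is zero if $s=0$.

*Proof.* See Appendix E. ∎

**Corollary 4.** Let $k=m=1$, $H\ne0$ and $0<d(\xi_0)<1$. If $H$ is rational, then $d_B(X)=d_I(X)=d(\xi_0)$. Otherwise $d_B(X)=1>d_I(X)$.

*Proof.* We have $s=1$ if $H$ is rational and $s=0$ otherwise. Apply Theorems 1 and 3. ∎

## IV. Conclusion

The IDR of a multichannel linear process reduces to an average rank and the dimension of a finite-order moving average. This identifies the mixtures that can be separated, and it gives explicit time-invariant samplers that work at the information dimension. The results do not cover Cantor-type excitations, and they give neither an efficient decoder nor a rate of convergence in the noise level.

## Appendix A: From Entropy to Dimension

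For a bounded stationary $T$, define its Fejér means by

$$(T_N)_{ts}=T_{ts}\prod_{j=1}^\nu\big(1-|t_j-s_j|/N\big)_+ .$$

They are averages of conjugates of $T$ by modulations. They have finite range, satisfy $\|T_N\|\le\|T\|$, and converge to $T$ strongly and in $\|\cdot\|_2$.

**Lemma 1.** Let $Y,Z,\Lambda$ be jointly stationary fields, with $Y,Z$ of finite variance and $\Lambda$ finite-valued. Let $T,K$ be real bounded stationary matrices that are functions of $\Lambda$. If $\mathbb E|(T_NY-K_NZ)_0|^2\to0$, then

$$\operatorname{Ent}_q(Y)\le\operatorname{Ent}_q(Z)+(\operatorname{Dim}\ker T+o(1))\log q .$$

*Proof.* Constants $C$ below do not depend on $q,N,n$. Let $\tilde Y$ be $[Y]_q$ plus independent noise, uniform on $[0,1/q)$ in each coordinate.

A stationary finite-range matrix of norm $c$ multiplies the root mean square of a jointly stationary field by at most $c$, as is seen on large boxes. Hence, for fixed $q$ and all large $N$,

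$$q^2\,\mathbb E\big|(T_N\tilde Y-K_N[Z]_q)_0\big|^2\le C.$$

Put $S=\mathbb 1_nT_N\mathbb 1_n$ and $\mathcal E(y)=|y|^2+q^2|Sy-\mathbb 1_nK_N[Z]_q|^2$. Only $O(n^{\nu-1})$ rows are affected by the truncation, so $\mathbb E\,\mathcal E(\mathbb 1_n\tilde Y)\le Cn^\nu$ for large $n$.

Conditionally on $(\Lambda,[Z]_q)$, Gibbs' inequality bounds the differential entropy of $\mathbb 1_n\tilde Y$ by the mean of $\mathcal E$ plus $\log\int e^{-\mathcal E}$. The latter is at most $Cn^\nu-\frac12\log\det(I+q^2S^*S)$. Passing to discrete entropy adds $\log q$ per coordinate, so

$$\operatorname{Ent}\big([\mathbb 1_nY]_q\,\big|\,\Lambda,[Z]_q\big)\le Cn^\nu-\tfrac12\mathbb E\log\det(q^{-2}I+S^*S).$$

Tiling a large box by copies of $\Box_n$ and using martingale convergence shows that the left side is at least $n^\nu\big(\operatorname{Ent}_q(Y)-\operatorname{Ent}_q(Z)-\operatorname{Ent}(\Lambda_0)\big)$.

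For a polynomial $\varphi$ in one variable, $n^{-\nu}\mathbb E\operatorname{tr}\varphi(S^*S)\to\tau\varphi(T^*T)$ as $n\to\infty$ and then $N\to\infty$. By uniform approximation, the same holds for continuous $\varphi$. Therefore

$$\operatorname{Ent}_q(Y)\le\operatorname{Ent}_q(Z)+C-\tfrac12\tau\log(q^{-2}I+T^*T).$$

Finally, $-\log(q^{-2}+x)/(2\log q)$ converges boundedly on $[0,\|T\|^2]$ to the indicator of $\{0\}$. ∎

**Lemma 2.** $d_I(X)=\operatorname{Dim}L-\operatorname{Dim}(V\cap L)$.

*Proof.* We (i) center the excitation, (ii) prove the upper bound, and (iii) prove the lower bound. Lemma 1 is used with $\Lambda=\{L_t\}$.

• **Step (i):** Let $\eta_t=\xi_t-\mathbb E[\xi_t\mid L_t]$. The fields $X-H\eta$ and $\xi-\eta$ are stationary functions of the finite-valued field $\{L_t\}$. Hence

$$\operatorname{Ent}_q(X)=\operatorname{Ent}_q(H\eta)+O(1),\qquad \operatorname{Ent}_q(\eta)=(\operatorname{Dim}L+o(1))\log q.$$

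The field $L^\perp\eta$ is i.i.d. and discrete, so $\operatorname{Ent}_q(L^\perp\eta)=o(\log q)$ by (2).

Given $L$, the $\eta_t$ are independent and centered, with bounded variances. Thus $\mathbb E|(F\eta)_0|^2\le C\|F\|_2^2$ for every stationary $F$ that is a function of $L$.

Suppose $TF=KF'$, where all four matrices are functions of $L$, the matrices $T,K$ are bounded, and $\|F\|_2,\|F'\|_2<\infty$. Strong convergence on each column gives $\|T_NF-K_NF'\|_2\to0$. So Lemma 1 applies to $Y=F\eta$ and $Z=F'\eta$.

• **Step (ii):** Let $a$ be multiplication by $(1+\|H(z)\|)^{-1}$. It is real and bounded, with dense range. The operator $\hat H=aH$ is bounded and has kernel $V$.

Put $\mathcal R=\overline{\hat HL}$ and let $\Pi$ project onto $\mathcal R^\perp$. Then $(\Pi a)H=(\Pi\hat H)L^\perp$. Since $\Pi a$ and $\Pi$ have the same closed range, (D2) gives

$$\operatorname{Dim}\ker(\Pi a)=\operatorname{Dim}\mathcal R=\operatorname{Dim}L-\operatorname{Dim}(V\cap L).$$

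Lemma 1, with $Y=H\eta$ and $Z=L^\perp\eta$, yields the upper bound.

• **Step (iii):** Take $Y=\eta$ and $Z=(H\eta,L^\perp\eta)$. Let $T$ be $\hat H$ stacked on $L^\perp$, and let $K=\operatorname{diag}(a,I)$. Since $\ker T=V\cap L$, Lemma 1 gives

$$\operatorname{Ent}_q(\eta)\le\operatorname{Ent}_q(H\eta)+(\operatorname{Dim}(V\cap L)+o(1))\log q,$$

which is the lower bound. ∎

**Lemma 3.** For a polynomial matrix $B$,

$$n^{-\nu}\,\mathbb E\operatorname{rank}(\mathbb 1_nBL)\to\operatorname{Dim}L-\operatorname{Dim}(\ker B\cap L).$$

*Proof.* This is the standard boundary argument. Let $F=\ker B\cap L$, and let $F_n$ consist of its vectors supported in $\Box_n$. If $f\in F$ vanishes on a boundary layer of $\Box_n$ of suitable fixed width, then $\mathbb 1_nf\in F_n$. Hence

$$\dim F_n\le\operatorname{tr}(\mathbb 1_nF\mathbb 1_n)\le\operatorname{rank}(\mathbb 1_nF)\le\dim F_n+O(n^{\nu-1}).$$

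The trace has mean $n^\nu\operatorname{Dim}F$. Moreover, $\operatorname{rank}(\mathbb 1_nBL)$ differs by $O(n^{\nu-1})$ from $\operatorname{rank}(BL\mathbb 1_n)=\sum_{t\in\Box_n}\dim L_t-\dim F_n$. ∎

## Appendix B: Invariant Subspaces on Sparse Blocks

In this appendix, $W\subset\ell^2(\mathbb Z^\nu;\mathbb C^k)$ is any deterministic shift-invariant closed subspace, and $P$ projects onto $W^\perp$.

Tile $\mathbb Z^\nu$ by a grid of translates of $\Box_n$, called *blocks*, with a uniformly random offset. Let $A$ be the union of blocks selected independently with probability $p$. Let $D$ be the subspace of vectors supported in $A$. Let $W_n$ be the closed span of the vectors of $W$ that are supported in a single block. These objects are stationary, and we take them independent of the excitation.

**Lemma 4.** There is $\rho>0$ such that, for every polynomial vector $f\notin W$, the set $\{z:f(z)\notin W(z)\}$ has measure at least $\rho$.

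*Proof.* Otherwise there are polynomial vectors $f_j$ whose sets have measures $\mu_j\in(0,2^{-j})$. The $\mathbb C(z)$-spans of $\{f_i:i\ge j\}$ decrease, so they are constant from some $j_0$ on. For every $j$, the vector $f_{j_0}$ is then a rational combination of the $f_i$ with $i\ge j$. This gives $\mu_{j_0}\le\sum_{i\ge j}\mu_i\to0$, a contradiction. ∎

**Lemma 5.** There is a constant $C$, depending only on $W$, with the following property. Let $S$ be a space of vectors supported in $\Box_n$, and let $\mathbf S$ be the direct sum of its copies on all blocks. Then

$$\dim S-\dim(S\cap W)\le C\,n^\nu\operatorname{Dim}\overline{P\mathbf S}.$$

*Proof.* We (i) express the right side through evaluations, (ii) test $S$ on random grids, and (iii) count the tests.

• **Step (i):** Let $\Omega$ be the group of $n$-th roots of unity. For $z\in\mathbb T^\nu$, let $\Phi_z$ send $f\in S$ to $(P(w)f(w))_{w\in z\Omega^\nu}$.

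With offset zero and an orthonormal basis $f_j$ of $S$, the elements of $\mathbf S$ are the sums $\sum_jc_j(z_1^n,\dots,z_\nu^n)f_j(z)$ with $c_j\in L^2(\mathbb T^\nu)$. This representation is unitary. Such an element lies in $W$ exactly when its coefficient vector lies in $\ker\Phi_z$ for almost every $z$. So (D2) gives

$$\Delta:=n^\nu\operatorname{Dim}\overline{P\mathbf S}=\int\operatorname{rank}\Phi_z\,dz .$$

• **Step (ii):** Fix an integer $M>2\nu k/\rho$. In each round, draw fresh independent uniform points $w_{il}\in\mathbb T$, for $i\le\nu$ and $l\le M$, and form the product grid

$$\Gamma=\prod_{i=1}^\nu\ \bigcup_{l=1}^M w_{il}\,\Omega .$$

Start from $S_0=S$. If $S_{j-1}\subset W$, stop. Otherwise let $S_j$ consist of those $f\in S_{j-1}$ with $f(w)\in W(w)$ for all $w\in\Gamma$.

The grid is a union of $M^\nu$ cosets of $\Omega^\nu$, each uniformly distributed. So, given the past, a round lowers the dimension by at most $M^\nu\Delta$ in expectation.

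• **Step (iii):** Before round $j$, choose $f\in S_{j-1}\setminus W$. By Lemma 4, the expected fraction of points $w\in\Gamma$ with $f(w)\notin W(w)$ is at least $\rho$. This fraction is therefore at least $\rho/2$ with probability at least $\rho/2$.

On that event, $f$ is not in the $\mathbb C(z)$-span of $S_j$. Indeed, otherwise Cramer's rule gives $gf=\sum_i g_if_i'$ with $f_i'\in S_j$, polynomials $g_i$, and a nonzero minor $g$ of degree less than $kn$ in each variable. Then $f(w)\in W(w)$ at every $w\in\Gamma$ with $g(w)\ne0$. Each factor of $\Gamma$ has $Mn$ points almost surely. By the Schwartz–Zippel bound, $g$ vanishes on a fraction at most $\nu k/M<\rho/2$ of $\Gamma$, a contradiction.

Thus each round lowers the dimension of the $\mathbb C(z)$-span with conditional probability at least $\rho/2$. That dimension is at most $k$, so the expected number of rounds is at most $2k/\rho$. The final space lies in $S\cap W$. Summing the bound of Step (ii) over the rounds proves the lemma with $C=2kM^\nu/\rho$. ∎

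**Lemma 6.** There are numbers $\varepsilon_j\to0$ such that, for $p=2^{-j}$ and **every** $n$,

$$\operatorname{Dim}(W\cap D)-\operatorname{Dim}(W_n\cap D)\le p\,\varepsilon_j .$$

*Proof.* We (i) introduce extrinsic spaces, (ii) compare two independent copies, and (iii) iterate.

• **Step (i):** For a block $b$, let

$$E_b(A)=\{f|_b:\ f\in W,\ \operatorname{supp}f\subset A\cup b\}.$$

This space increases with $A$ and does not depend on whether $b$ is selected. Also $W_n=\bigoplus_bE_b(\emptyset)$. Put

$$g(p)=n^{-\nu}\,\mathbb E\big[\dim E_b(A)-\dim E_b(\emptyset)\big].$$

The function $g$ is nondecreasing, with values in $[0,k]$. Since $W\cap D\subset\bigoplus_{b\subset A}E_b(A)$, the left side of the lemma is at most $p\,g(p)$.

• **Step (ii):** Let $\mathbf E=\bigoplus_bE_b(A)$, the sum being over all blocks. For $f$ as in the definition of $E_b(A)$, we have $P(f|_b)=-P(f|_{A\setminus b})$. Hence $\overline{P\mathbf E}\subset\overline{PD}$, and $\operatorname{Dim}\overline{P\mathbf E}\le kp$. For a fixed $S$ as in Lemma 5, viewed on the block $b$, it follows that

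$$\operatorname{Dim}\overline{P\mathbf S}\le kp+n^{-\nu}\,\mathbb E\big[\dim(E_b(A)+S)-\dim E_b(A)\big].$$

Let $p\le1/2$, and let $A'$ be an independent selection of blocks with the same density. Apply this inequality and Lemma 5 to each realization of $S=E_b(A')$, and average over $A'$. We have $S\cap W=E_b(\emptyset)$ and $E_b(A)+S\subset E_b(A\cup A')$. The set $A\cup A'$ selects blocks independently with probability at most $2p$. We obtain

$$g(p)\le C\big(kp+g(2p)-g(p)\big).$$

• **Step (iii):** With $\kappa=C/(1+C)<1$, this gives $g(p)\le kp+\kappa\,g(2p)$. Therefore

$$g(2^{-j})\le\varepsilon_j:=k\sum_{l=0}^j\kappa^l2^{\,l-j}.$$

These numbers tend to zero and do not depend on $n$. ∎

## Appendix C: Proof of Theorem 1

The first equality in (4) is Lemma 2. For a deterministic invariant subspace $V'$, put

$$r(V')=\operatorname{Dim}L-\operatorname{Dim}(V'\cap L)=\operatorname{Dim}\overline{V'+L}-\operatorname{Dim}V' .$$

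The function $r$ is nonincreasing, $r(V)=d_I(X)$, and $r(V_Q)=\gamma(Q)$. Computing fiberwise also gives $\beta(Q)=\operatorname{Dim}\overline{V+V_Q}-\operatorname{Dim}V$.

We (i) prove the upper bound, (ii) construct the minimizer, (iii) apply the zero-one law, (iv) localize to blocks, and (v) conclude.

• **Step (i):** For every rational $Q$,

$$r(V)\le\operatorname{Dim}\overline{V+V_Q+L}-\operatorname{Dim}V=\beta(Q)+r\big(\overline{V+V_Q}\big)\le\beta(Q)+\gamma(Q).$$

• **Step (ii):** Let $G$ project onto $(V+L)^\perp$, and let $J=\mathbb EG$. This is a deterministic, shift-invariant, real, positive contraction. Put $W=\ker J$, and let $P$ project onto $W^\perp$.

Since $\langle f,Jf\rangle=\mathbb E\|Gf\|^2$, separability gives $V\subset W\subset\overline{V+L}$ almost surely. Hence $\overline{W+L}=\overline{V+L}$, and

$$r(V)=\operatorname{Dim}W-\operatorname{Dim}V+r(W). \tag{5}$$

Let $Q$ be the $\mathbb R(z)$-span of the real polynomial vectors in $W$. Then $V_Q\subset W$, so $\beta(Q)\le\operatorname{Dim}W-\operatorname{Dim}V$. As $W$ is closed under complex conjugation of sequences, $V_Q$ contains every finitely supported vector of $W$. In particular $W_n\subset V_Q$.

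By (5), it remains to prove

$$\operatorname{Dim}(W\cap L)\le\operatorname{Dim}(V_Q\cap L). \tag{6}$$

Indeed, (6) gives $r(W)\ge\gamma(Q)$, and hence $r(V)\ge\beta(Q)+\gamma(Q)$.

• **Step (iii):** Fix $p=2^{-j}$, take $A$ and $D$ as in Appendix B, and let $n\to\infty$. Put

$$R=\overline{PL},\qquad R_A=\overline{P(L\cap D)} .$$

Then $R_A\subset R\subset\overline{V+L}$, so $R_AG=0$. The projection $R_A$ is measurable with respect to the $\sigma$-field $\mathcal F$ generated by $A$ and $\{L_t:t\in A\}$. Therefore

$$R_A\,\mathbb E[G\mid\mathcal F]=0. \tag{7}$$

Let $e$ be a coordinate vector at the site $0$, and let $\mathcal T_N=\sigma(L_t:|t|>N)$. Reverse martingale convergence and Kolmogorov's zero-one law give

$$\delta_N:=\mathbb E\big\|\mathbb E[Ge\mid\mathcal T_N]-Je\big\|^2\to0 .$$

Condition on a set $A$ with $\operatorname{dist}(0,A)>N$. The variables $\{L_t:t\in A\}$ are then $\mathcal T_N$-measurable. By (7) and Jensen's inequality, $\mathbb E[\|R_AJe\|^2\mid A]\le\delta_N$.

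The event that $0\notin A$ and $\operatorname{dist}(0,A)\le N$ forces $0$ to lie near the boundary of its block. It has probability $O(N/n)$. Sum over the $k$ choices of $e$, and let $n\to\infty$ and then $N\to\infty$. This gives

$$\|R_AJD^\perp\|_2\to0. \tag{8}$$

• **Step (iv):** We remove $J$ from (8). For $\lambda>0$, let $K=(J+\lambda I)^{-1}$, which is deterministic and bounded. By dominated convergence,

$$\|KD^\perp-D^\perp K\|_2^2\le\sum_t\|K_{t0}\|_F^2\,\Pr(0\text{ and }t\text{ lie in different blocks})\to0 .$$

Since $R_A=R_AP$,

$$\|R_AD^\perp\|_2\le\|P-JK\|_2+\|K\|\,\|R_AJD^\perp\|_2+\|KD^\perp-D^\perp K\|_2 .$$

The last two terms vanish as $n\to\infty$. The first does not depend on $n$, and it vanishes as $\lambda\to0$ because $W=\ker J$. Thus $\|R_AD^\perp\|_2\to0$.

Using $R_A\le R$ and the independence of $R$ and $A$,

$$\tau(R_A)=\tau(DR_AD)+\|R_AD^\perp\|_2^2\le p\,\tau(R)+o(1).$$

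By (D2), $\tau(R)=\operatorname{Dim}L-\operatorname{Dim}(W\cap L)$ and $\tau(R_A)=p\operatorname{Dim}L-\operatorname{Dim}(W\cap L\cap D)$. Hence

$$\operatorname{Dim}(W\cap L\cap D)\ge p\operatorname{Dim}(W\cap L)-o(1). \tag{9}$$

• **Step (v):** By (D4) and Lemma 6, for every $n$,

$$\operatorname{Dim}(W\cap L\cap D)\le\operatorname{Dim}(W_n\cap L\cap D)+p\,\varepsilon_j .$$

The space $W_n\cap L$ is a direct sum over blocks and is independent of the selection of blocks. The first term on the right is therefore $p\operatorname{Dim}(W_n\cap L)$, which is at most $p\operatorname{Dim}(V_Q\cap L)$.

Combine this with (9), let $n\to\infty$, divide by $p$, and let $j\to\infty$. This proves (6). ∎

## Appendix D: Proof of Theorem 2

We use $a,\hat H,\mathcal R,\Pi$ from Lemma 2. For a sparse excitation, $\xi=\eta=L\eta$. We show that (i) $X$ determines $\mathcal R$, (ii) $\mathcal R$ determines $L$, and (iii) $X$ and $L$ determine $\xi$. Step (iv) proves the converse.

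• **Step (i):** Let $L,L'$ be conditionally independent copies of the support given $X$. The triple $(X,L,L')$ is stationary. Define $\mathcal R',\Pi'$ from $L'$.

Since $(\Pi a)HL=0$, Step (i) of Lemma 2 gives $\mathbb E|((\Pi a)_NX)_0|^2\to0$. The same holds for $\Pi'$, because $(X,L')$ has the law of $(X,L)$.

Apply Lemma 1 with $\Lambda=\{(L_t,L'_t)\}$, with $Z=0$, and with $T$ equal to $\Pi a$ stacked on $\Pi'a$. Since $a$ has dense range, $\operatorname{Dim}\ker T=\operatorname{Dim}(\mathcal R\cap\mathcal R')$. Thus

$$\operatorname{Dim}\mathcal R=\operatorname{Dim}\mathcal R'=d_I(X)\le\operatorname{Dim}(\mathcal R\cap\mathcal R').$$

By (D1), $\mathcal R=\mathcal R'$ almost surely.

• **Step (ii):** Activate further coordinates independently, to obtain $L^+\supset L$ with densities $\alpha'$. Since $\alpha'\in\mathcal A$, Theorem 1 gives $V\cap L^+=0$ almost surely.

Let $F$ be the closed span of the newly activated coordinate vectors $e$ with $\hat He\in\mathcal R$. The operator $\hat H$ is injective on $L\oplus F$, and it maps both $L$ and $L\oplus F$ densely into $\mathcal R$. By (D2), $F=0$.

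Given $L$, each inactive coordinate is activated with positive probability. So, almost surely, no inactive coordinate vector $e$ has $\hat He\in\mathcal R$. The active coordinates are therefore exactly those with $\hat He\in\mathcal R$. Step (i) now gives $L=L'$, which means that $L$ is a function of $X$.

• **Step (iii):** Condition on $L$. For finitely supported $c$, we have $\langle c,X\rangle=\langle LH^*c,\xi\rangle$. The vectors $LH^*c$ are dense in $L$, since their orthogonal complement in $L$ is $V\cap L=0$. Every coordinate of $\xi$ is thus a conditional mean-square limit of linear functionals of $X$. So $\xi$ is a function of $(X,L)$, and hence of $X$.

• **Step (iv):** If $\alpha\notin\mathcal A$, then with positive probability $V\cap L$ contains a real vector $f\neq0$. Given $L$, the field $\xi$ is Gaussian with covariance $\Sigma L$, where the diagonal operator $\Sigma$ holds the variances of the continuous parts. The variable $\langle\Sigma^{-1}f,\xi\rangle$ has positive conditional variance. Its conditional covariance with $X$ is $Hf=0$, so it is independent of $X$ given $L$. ∎

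## Appendix E: Proof of Theorem 3

We (i) show that $\mathbb 1_nX$ is affinely singular, (ii) compute the dimension of its components, and (iii) derive the compression rates.

• **Step (i):** Write $\mathbb 1_nX=\sum_tC_t\xi_t$. As the finite set $F$ grows, the spaces $\sum_{t\notin F}\operatorname{ran}C_t$ decrease. They stabilize at a space $\mathcal T$, and we fix an $F$ at which this has happened.

For every proper subspace $\mathcal T'\subset\mathcal T$, infinitely many $t\notin F$ satisfy $\operatorname{ran}C_t\not\subset\mathcal T'$. By the spanning assumption, for each such $t$ the event $C_tL_t\not\subset\mathcal T'$ has probability bounded away from zero. Revealing the $L_t$ one at a time shows that, almost surely, finitely many of the spaces $C_tL_t$ with $t\notin F$ span $\mathcal T$.

Condition on the affine components of all sites, and on the values of $\xi_t$ outside such a finite spanning family. A surjective linear image of an absolutely continuous vector is absolutely continuous. Hence $\sum_{t\notin F}C_t\xi_t$ is absolutely continuous on $\mathcal T$.

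The remaining finite sum is independent of this one and is affinely singular. So $\mathbb 1_nX$ is affinely singular, and its component has the random dimension

$$\Delta_n=\dim\Big(\mathcal T+\sum_{t\in F}C_tL_t\Big).$$

• **Step (ii):** The space $\mathcal T^\perp$ consists of the linear functionals of $\mathbb 1_nX$ that involve only finitely many $\xi_t$. These are the output relations that fit in the box.

Choose $s$ columns on which $U$ has a nonzero minor. An output relation is determined by its entries in these columns, so $\dim\mathcal T^\perp\le sn^\nu$. Conversely, the translates of the rows of $U$ give $sn^\nu-O(n^{\nu-1})$ independent elements of $\mathcal T^\perp$.

Now $\Delta_n$ equals $\dim\mathcal T$ plus the rank on $L$ of the functionals in $\mathcal T^\perp$. Therefore

$$\Delta_n=(m-s)n^\nu+\operatorname{rank}(\mathbb 1_nUHL)+O(n^{\nu-1}).$$

By (2) and Lemmas 2 and 3, $d_B(X)=m-s+d_I(UH\xi)$.

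The rank in this display depends on $O(n^\nu)$ of the $L_t$, and it changes by at most $k$ when one of them changes. By the Efron–Stein inequality its variance is $O(n^\nu)$. Hence $\Delta_n/n^\nu\to d_B(X)$ in probability.

• **Step (iii):** The remaining argument follows [5] and [2]. Suppose the encoder outputs $\ell\ge1$ numbers.

On a component of dimension greater than $\ell$, the correctly decoded points form a null set. For a Lipschitz decoder, they lie in a set of Hausdorff dimension at most $\ell$. For a linear encoder, they meet each line in a fixed kernel direction at most once. So the error probability is at least $\Pr(\Delta_n>\ell)$.

For achievability, consider the components of dimension less than $\ell$. For a point $x$ and such a component $\mathcal C$, the span of $\mathcal C-x$ has dimension at most $\ell$. Almost every linear map into $\mathbb R^\ell$ is injective on this span. By Fubini's theorem, some linear encoder has error probability at most $\Pr(\Delta_n\ge\ell)$.

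For Lipschitz decoding, keep bounded parts of finitely many of these components, at an arbitrarily small cost in probability. Parametrize them by disjoint compact sets in $\mathbb R^\ell$, and extend the parametrization to a Lipschitz map on $\mathbb R^\ell$.

By Step (ii), every rate above $d_B(X)$ is $\epsilon$-achievable in both senses, and no rate below it is. ∎
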